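\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{exam}[subsection]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Constrained quantization on a line segment]
{Constrained quantization for a uniform distribution on a line segment:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be uniform on a segment of the $x$-axis, and let the quantizing points
be restricted to a segment of the line $y=mx+c$ that contains the orthogonal
projection of the support. Pandey and Roychowdhury found the optimal sets of
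$n$-points for squared Euclidean distortion. We give a short, self-contained
proof of their theorem, in which existence, uniqueness and the value of the
error all come from integrating one pointwise inequality. Their optimal sets are
confirmed. Their error formula needs a correction when $m\ne0$ and $n\ge4$, and
we prove the correct formula for every $n$. The same argument treats, for
$n\ge2$, constraint segments that only overlap the projection in positive
length. It also treats the uniform distribution on a circle with a concentric
circle as constraint.
\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to represent it by finitely many
points with the least average loss (see \cite{GL}). In constrained quantization,
introduced by Pandey and Roychowdhury \cite{PR}, these points have to be chosen
from a prescribed set. Let $P$ be a Borel probability measure on $\R^2$ with
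finite second moment, and let the \emph{constraint} $S\subseteq\R^2$ be nonempty
and closed. The \emph{distortion error} of a nonempty finite set $\alpha$ and the
\emph{$n$th constrained quantization error} are
\[
V(P;\alpha)=\int\min_{q\in\alpha}\|p-q\|^2\,dP(p),\qquad
V_n=\inf\{V(P;\alpha):\alpha\subseteq S,\ 1\le\card(\alpha)\le n\},
\]
where the norm is Euclidean. A set attaining the infimum is an
\emph{optimal set of $n$-points}.

\subsection{Motivation and Work Done}
The main theorem of \cite{PR}, Theorem~3.1 there, concerns a uniform
distribution on a segment of the $x$-axis. The constraint is a segment of the
line $y=mx+c$ containing the orthogonal projection of the support. The proof
starts from an optimal set, locates its Voronoi boundaries, differentiates the
distortion, and solves the resulting equations separately for $n=2$ and $n\ge3$.

Our proof applies to all $n\ge1$ at once. After an application of the
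Pythagorean theorem, it integrates the inequality
\begin{equation}\label{key}
\min_{u\in U}(x-u)^2\ \ge\ h^2-\sum_{u\in U}\bigl(h^2-(x-u)^2\bigr)_+,
\end{equation}
where $z_+=\max\{z,0\}$. This holds for all real $x,h$ and every nonempty finite
$U\subset\R$, because the summand of a nearest $u$ is by itself at least
$h^2-\min_{u\in U}(x-u)^2$.

One part of the statement in \cite{PR} has to be changed. The expression printed
there for $V_n$, $n\ge3$, is right when $m=0$ or $n=3$, but it is false in
general (Example~\ref{counter}). We prove the theorem under its original
hypotheses, with the same optimal sets and the correct error.

\subsection{Relation to facility location and earlier quantization literature}
Both devices used here are known. The passage from a linear constraint to an
unconstrained problem occurs for the Cantor distribution in \cite{PR1} and for a
discrete distribution in \cite[Section~6]{TBKPR}. Qian \cite{Q} uses projection
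onto general constraints to obtain asymptotic estimates. The coordinate $u$ of
Section~\ref{segment} is already visible in \cite[Figure~1]{PR}.
Inequality~\eqref{key} is the Lagrangian bound of facility location (see
Cornu\'ejols, Fisher and Nemhauser \cite{CFN}) with a constant multiplier. Gou
and Long \cite[Lemma~1]{GoL} apply such a bound, with a variable multiplier, to
Gaussian quantization, and they discuss when it is an equality. A related idea
is the comparison with disjoint balls in the ball packing theorem of Graf and
Luschgy \cite[Section~4]{GL}.

The case $m=c=0$ of the theorem is classical (see \cite{GL} and
\cite[Theorem~2.1.1]{RR}). One could therefore project and quote that case, but
the quoted result would contain the whole optimization. Its familiar proofs have
several stages. One establishes existence, derives the centroid conditions and
solves a recurrence. Another splits the support into Voronoi intervals,
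minimizes on each, and then minimizes a sum of cubes of lengths by convexity
(compare \cite[(53)]{X}). A third bounds the measure of the $r$-neighborhood of
the quantizing set for every $r$ and converts these bounds into a bound on the
second moment. In the present proof, \eqref{key} at a single radius replaces
these stages, and uniqueness is read off from the same inequality. None of our
proofs depends on a result from the works cited.

\subsection{Delineation}
Section~\ref{prelim} fixes notation. Section~\ref{segment} contains the proof of
the main theorem, followed by the correction and the extension to shorter
constraints. Section~\ref{circle} applies the method to concentric circles.
Section~\ref{dimension} records the effect of the correction on quantization
dimensions, and Section~\ref{future} poses a question.

\section{Preliminaries}\label{prelim}

As in \cite{PR}, we put $\rho(p,q)=\|p-q\|^2$ for $p,q\in\R^2$. The cases of
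equality will be identified by the following observation.

\begin{fact}\label{tile}
Let $h>0$. If at most $n$ closed intervals of length $2h$ cover an interval of
length $2nh$, then they are the $n$ pieces of its equal subdivision. Indeed,
there is no length to spare: all $n$ intervals are needed, none can protrude,
and no two can share an interior point. The same holds for arcs of length $2h$
covering a circle of length $2nh$, where the subdivision is determined up to
rotation.
\end{fact}

\section{Constrained quantization when the support and the constraint are line
segments}\label{segment}

Fix real numbers $a<b$, $d<e$, $m$ and $c$. Throughout this section, $P$ is
uniform on $[a,b]\times\{0\}$ and $S=\{(t,mt+c):d\le t\le e\}$. We describe the
point $(t,mt+c)$ by its \emph{coordinate} $u=(1+m^2)t+mc$. Then $S$ corresponds
bijectively to $[D,E]$, where
\[
D=(1+m^2)d+mc,\qquad E=(1+m^2)e+mc.
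\]
The hypothesis of \cite[Theorem~3.1]{PR} says precisely that $D\le a$ and
$b\le E$. Put
\[
K=\frac1{b-a}\int_a^b(mx+c)^2\,dx=\frac{m^2(a^2+ab+b^2)}3+mc(a+b)+c^2.
\]

\begin{theorem}\label{main}
Assume that $D\le a$ and $b\le E$. For each $n\ge1$ there is exactly one optimal
set of $n$-points, namely $\{(a_i,ma_i+c):1\le i\le n\}$ with
\[
a_i=\frac{2i-1}{2n(1+m^2)}(b-a)+\frac{a-cm}{1+m^2},
\]
and the $n$th constrained quantization error is
\begin{equation}\label{error}
V_n=\frac1{1+m^2}\Bigl(K+\frac{(b-a)^2}{12n^2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\alpha\subseteq S$ with $1\le\card(\alpha)\le n$, and let $U$ be its set of
coordinates. The Pythagorean identity
$(1+m^2)\,\rho((x,0),(t,mt+c))=(mx+c)^2+(x-u)^2$ gives
\begin{equation}\label{split}
(1+m^2)\,V(P;\alpha)=K+\frac1{b-a}\int_a^b\min_{u\in U}(x-u)^2\,dx.
\end{equation}
Integrate \eqref{key} over $[a,b]$ with $h=\frac{b-a}{2n}$. Each summand is
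nonnegative and has integral $\frac43h^3$ over $\R$, so
\begin{equation}\label{bound}
\int_a^b\min_{u\in U}(x-u)^2\,dx\ \ge\ 2nh^3-\tfrac43nh^3=(b-a)\frac{h^2}3.
\end{equation}

If equality holds in \eqref{bound}, then by continuity it holds in \eqref{key}
throughout $[a,b]$, and so $\min_{u\in U}(x-u)^2\le h^2$ there. Thus the
intervals $[u-h,u+h]$ cover $[a,b]$, and Fact~\ref{tile} gives
\[
U=\{a+(2i-1)h:1\le i\le n\}.
\]
Conversely, this $U$ is admissible, since it lies in $[a,b]\subseteq[D,E]$. Each
$x\in[a,b]$ is within $h$ of one of its points and at least $h$ from the others,
so \eqref{key} is an equality on $[a,b]$. All $n$ summands vanish outside
$[a,b]$, so \eqref{bound} is an equality too. Now \eqref{split} gives
\eqref{error}, and $(1+m^2)a_i+mc=a+(2i-1)h$ gives the $a_i$.
\end{proof}

\begin{remark}\label{correction}
For $n=2$, expanding \eqref{error} gives the value stated in \cite{PR},
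\[
V_2=\frac{(16m^2+1)(a^2+b^2)+2(8m^2-1)ab+48mc(a+b)+48c^2}{48(1+m^2)}.
\]
For $n\ge3$, denote the value stated there by $W_n$. With $\ell=b-a$ and
$A=ma+c$, that formula and \eqref{error} read
\begin{align*}
12(1+m^2)n^3\,W_n&=12A^2n^3+12m\ell(5A+m\ell)n^2\\
&\qquad+(\ell^2-72m\ell A+16m^2\ell^2)n-48m^2\ell^2,\\
12(1+m^2)n^3\,V_n&=(12A^2+12m\ell A+4m^2\ell^2)n^3+\ell^2n.
\end{align*}
Subtraction yields
\[
V_n-W_n=\frac{m\ell\,(n-2)(n-3)\bigl(3nA+(n+2)m\ell\bigr)}{3(1+m^2)n^3}.
\]
Hence the two agree if $m=0$ or $n=3$. If $m\ne0$, they differ for all $n\ge4$
with at most one exception. The discrepancy comes from the step in \cite{PR}
that assigns the same distortion to all interior Voronoi regions. These regions
cut equal lengths from the support, but the term $(mx+c)^2$ varies along the
support when $m\ne0$.
\end{remark}

\begin{exam}\label{counter}
The need for a correction can be seen without Theorem~\ref{main}. Take
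$a=c=d=0$, $b=e=2$ and $m=\sqrt3$, as in \cite[Corollary~3.3]{PR}. The squared
distance from $(x,0)$ to the line $y=\sqrt3x$ is $\frac34x^2$, whose mean over
$[0,2]$ is $1$. So $V_n\ge1$ for every $n$, whereas $W_4=\frac{157}{192}$ and
$W_n\to0$. By \eqref{error}, the true value is $V_n=1+\frac1{12n^2}$.
\end{exam}

The next theorem allows the constraint to contain only a part of the projection
of the support.

\begin{theorem}\label{general}
Assume that $D<b$ and $a<E$, and let $n\ge2$. Put
\[
h=\min\Bigl\{\frac{b-a}{2n},\ \frac{b-D}{2n-1},\ \frac{E-a}{2n-1},\
\frac{E-D}{2n-2}\Bigr\}.
\]
There is exactly one optimal set of $n$-points. Its coordinates are
$u_i=\max\{a+h,D\}+2(i-1)h$ for $1\le i\le n$, and
\begin{equation}\label{error2}
V_n=\frac1{1+m^2}\Bigl(K+\frac{(u_1-a)^3+2(n-1)h^3+(b-u_n)^3}{3(b-a)}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $a'=\max\{a,D-h\}$ and $b'=\min\{b,E+h\}$. By the choice of $h$,
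\[
b'-a'=\min\{b-a,\ b-D+h,\ E-a+h,\ E-D+2h\}=2nh>0.
\]
So the $u_i$ are the midpoints of the $n$ equal pieces of $[a',b']$. They lie in
$[D,E]$, because $u_1=\max\{a+h,D\}$ and $u_n=\min\{b-h,E\}$.

Identity \eqref{split}, the bound \eqref{bound} and its case of equality did not
depend on the position of $D$ and $E$. Split the integral in \eqref{split} at
$a'$ and $b'$. By \eqref{bound} for the interval $[a',b']$, the set
$\{u_1,\dots,u_n\}$ is the only minimizer of the middle part. It also minimizes
the outer parts. Indeed, if $a<a'$, then $u_1=D$, which is the point of $[D,E]$
nearest to every $x\in[a,a']$. Likewise, if $b'<b$, then $u_n=E$. This proves
optimality and uniqueness.

Finally, the $u_i$ and the midpoints between consecutive ones cut $[a,b]$ into
two end pieces, of lengths $u_1-a$ and $b-u_n$, and $2(n-1)$ pieces of length
$h$. A piece of length $s$ contributes $s^3/3$ to the integral in \eqref{split},
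which gives \eqref{error2}.
\end{proof}

\begin{remark}
Let $a=m=0$, $b=2$ and $c=1$. For $[d,e]=[\frac12,\frac32]$ we get
$h=\frac1{2n-2}$. For $[d,e]=[0,\frac{28}{15}]$ we get $h=\frac1n$ if
$2\le n\le7$, and $h=\frac{28}{15(2n-1)}$ if $n\ge8$. These are the
configurations of \cite[Theorems~3.7 and~3.9]{PR}. The same spacings arise in
conditional quantization, where the end elements are prescribed in advance (see
\cite[Proposition~2.2]{BCDR}).
\end{remark}

\section{Constrained quantization when the support and the constraint are
concentric circles}\label{circle}

Replacing the parabola in \eqref{key} by a cosine proves Propositions~4.1
and~4.2 and Theorem~4.3 of \cite{PR} together. For the unconstrained problem on
the circle, see \cite{RR} and the direct proof in \cite[Lemma~14]{DRP}.

\begin{theorem}
Let $P$ be uniform on the unit circle, let $S$ be the concentric circle of
radius $R>0$, and let $n\ge1$. The optimal sets of $n$-points are exactly the
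sets of $n$ equally spaced points of $S$, and
\[
V_n=1+R^2-\frac{2Rn}{\pi}\sin\frac\pi n.
\]
\end{theorem}

\begin{proof}
Let $\alpha\subseteq S$ with $1\le\card(\alpha)\le n$, and let $\Theta$ be its
set of polar angles. By the law of cosines,
\[
V(P;\alpha)=1+R^2-\frac R\pi\int_0^{2\pi}\max_{\theta\in\Theta}\cos(t-\theta)\,dt.
\]
Put $h=\pi/n$. For the same reason as in \eqref{key},
\[
\max_{\theta\in\Theta}\cos(t-\theta)\le
\cos h+\sum_{\theta\in\Theta}\bigl(\cos(t-\theta)-\cos h\bigr)_+.
\]
Each summand is nonnegative and has integral $2\sin h-2h\cos h$ over a period.
Hence the left side has integral at most $2n\sin h$. Equality forces the left
side to be at least $\cos h$ everywhere. The arcs $[\theta-h,\theta+h]$ then
cover the unit circle, and by Fact~\ref{tile} the set $\Theta$ consists of $n$
equally spaced angles. Conversely, for such a $\Theta$ each $t$ is within
angular distance $h$ of one element and at least $h$ from the others, so
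equality holds.
\end{proof}

\section{Quantization dimensions and coefficients for segment
constraints}\label{dimension}

Write $V_\infty=\lim_{n\to\infty}V_n$. In \cite{PR}, the \emph{constrained
quantization dimension} and the \emph{$\kappa$-dimensional constrained
quantization coefficient} are defined as
\[
\lim_{n\to\infty}\frac{2\log n}{-\log(V_n-V_\infty)}
\qquad\text{and}\qquad
\lim_{n\to\infty}n^{2/\kappa}(V_n-V_\infty),
\]
when these limits exist.

\begin{cor}\label{dim}
Let $P$ and $S$ be as in Section~\ref{segment}, with $D<b$ and $a<E$, and let
$\lambda>0$ be the length of $[a,b]\cap[D,E]$. Then
\[
\lim_{n\to\infty}n^2(V_n-V_\infty)=\frac{\lambda^3}{12(1+m^2)(b-a)}.
\]
In particular, the constrained quantization dimension is $1$.
\end{cor}

\begin{proof}
In Theorem~\ref{general} we have $h\to0$, and so $2nh=b'-a'\to\lambda$. Also
$u_1-a=\max\{h,D-a\}$ and $b-u_n=\max\{h,b-E\}$. The cubes of these two numbers
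differ from their limits by at most $h^3$. Hence \eqref{error2} gives
\[
V_n-V_\infty=\frac{2nh^3+O(h^3)}{3(1+m^2)(b-a)},
\]
and both assertions follow.
\end{proof}

\subsection{Observations and Conclusions}
Corollary~\ref{dim} confirms the coefficients $\frac1{24}$ and
$\frac{2744}{10125}$ found in \cite[Section~6]{PR} for the two horizontal
constraints. For the constraint of Example~\ref{counter}, the dimension $2$ and
the coefficient $3$ reported there were derived from $W_n$. The correct values
are $1$ and $\frac1{12}$. Thus these three examples show that the coefficient
depends on the constraint, but they all have the same dimension.

\section{Future Directions}\label{future}

We have not treated the problem of \cite[Section~5]{PR}, in which the support is
a chord of the constraining circle. Inequality~\eqref{key} remains true with any
cost in place of $(x-u)^2$ and any function of $x$ in place of $h^2$. It is
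natural to ask for which supports and constraints some such function makes the
integrated bound exact.

\end{document}
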